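\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Counting in Prevalence Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prevalence is usually estimated by dividing the measurement space of a diagnostic test into domains and counting the samples in each. We determine how much precision this can discard when the domains are chosen optimally. Consider $K$ classes and $L$ domains, and let $M_0$ be a sample size that suffices to resolve every prevalence. We ask for one partition that retains a given fraction of the Fisher information in all directions simultaneously. For $L\ge 2K$ and $M_0\ge K^4$, the largest fraction that can be guaranteed for every test is $1-(1+L/\log M_0)^{-2/(K-1)}$, up to absolute constants. This formula is asymptotically exact when $L$ is large compared to $K$ and $\log M_0$. With exactly $K$ domains, which is the case of confusion-matrix estimators, the worst-case loss is a factor of $K$ up to logarithms. The proofs rest on an exchange principle for determinants. For two classes and two domains, we obtain the worst-case efficiency of the Patrone--Kearsley estimator exactly.
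\end{abstract}

\maketitle

\section{Introduction}

Most estimates of disease prevalence are computed from counts, even when the underlying assay returns a continuous measurement. Patrone and Kearsley \cite{PK} asked how to count so that uncertainty is smallest. For a positive and a negative class with distributions $P$ and $N$, counting samples from their mixture $Q$ in a domain $D$ gives an unbiased estimate whose variance per sample is
\begin{align}
\sigma^2=\frac{Q(D)[1-Q(D)]}{[P(D)-N(D)]^2}. \label{eq:pk}
\end{align}
They minimized this over $D$ by a bathtub principle. Their analysis does not say how far the minimum can lie above the Cram\'er--Rao bound for the uncounted measurements. With more than two classes the question is harder, because one set of domains must serve every combination of prevalences at once. We answer it for any number of classes and domains.

Let $P_1,\dots,P_K$ be known, linearly independent, atomless distributions on a space $\Omega$. We use the same letters for their densities. We observe $M$ independent samples from
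\begin{align}
Q(r)=\sum_{j=1}^K q_jP_j(r),\qquad q_j>0,\qquad \sum_j q_j=1 .
\end{align}
Put $d=K-1$, and let $\mathcal D$ be a partition of $\Omega$ into at most $L$ domains. The Fisher information in a measurement, and in the label of its domain, are the quadratic forms
\begin{align}
\mathcal I(h)=\int\frac{[\sum_j h_jP_j(r)]^2}{Q(r)}\,dr,\qquad
\mathcal I_{\mathcal D}(h)=\sum_{D\in\mathcal D}\frac{[\sum_j h_jP_j(D)]^2}{Q(D)}
\end{align}
on the $d$-dimensional space $\{h:\sum_jh_j=0\}$. Since the model is linear in $q$, the Cram\'er--Rao bounds $\mathcal I^{-1}/M$ and $\mathcal I_{\mathcal D}^{-1}/M$ are attained at any given $q$ by unbiased estimators. For $L=K$ the second estimator inverts a confusion matrix \cite{Lipton,Luke}, and for $K=L=2$ its variance is given by Eq.~\eqref{eq:pk}. We define
\begin{align}
\eff(\mathcal D)=\min_{h\ne0}\mathcal I_{\mathcal D}(h)/\mathcal I(h).
\end{align}
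Thus counting inflates the variance of {\it every} linear combination of prevalences by at most $1/\eff(\mathcal D)$.

One more parameter is needed. Let $V_j/M$ be the Cram\'er--Rao bound for $q_j$ based on the full measurements. We call $(P_1,\dots,P_K,q)$ {\it $M_0$-resolvable} if $V_j\le M_0q_j^2$ for all $j$. In words, $M_0$ samples bring each standard deviation down to the size of the prevalence itself. The efficiency that optimal counting can guarantee is
\begin{align}
\mathcal E(K,L,M_0)=\inf_{M_0\text{-resolvable problems}}\ \sup_{|\mathcal D|\le L}\eff(\mathcal D).
\end{align}

\begin{theorem}\label{thm}
Let $F(m)=1-(1+m)^{-2/d}$ and $\bar m=L/\log M_0$. There are absolute constants $c,C>0$ such that the following hold for $L\ge K\ge2$ and $M_0\ge K^4$.
\begin{enumerate}
\item[(i)] $c\,(1-K/L)^2F(\bar m)\le\mathcal E\le C\,F(\bar m)$.
\item[(ii)] $\mathcal E/F(\bar m)\to1$ along any sequence with $L/K\to\infty$ and $\bar m\to\infty$.
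\item[(iii)] If $L=K$, then $\mathcal E\ge c/(K\log^3M_0)$. Moreover, if $L=K$ and $\eff(\mathcal D)$ is replaced by $(\det\mathcal I_{\mathcal D}/\det\mathcal I)^{1/d}$, the guaranteed efficiency lies between $cF(\bar m)$ and $CF(\bar m)$.
\end{enumerate}
The lower bounds require only $M_0\ge K$.
\end{theorem}

For example, let $K\to\infty$ with $M_0\ge K^4$ and $\log M_0=K^{o(1)}$. In the worst case, the best confusion-matrix estimator loses a factor $K^{1+o(1)}$. With $K^a$ domains, $a>1$, the loss is asymptotic to $K/(2a\log K)$. Guaranteeing half of the information takes $2^{(1+o(1))K/2}$ domains.

Earlier work covers one-dimensional or averaged versions of this problem. Tasche \cite{Tasche} studied the Cram\'er--Rao bound for two classes. Garg et al.\ \cite{Garg} attributed the inefficiency of confusion-matrix estimators to lost information, and Ref.~\cite{PK25} bounds their uncertainty in terms of the confusion matrix. For two distributions, Bhatt et al.\ \cite{Bhatt} and Pensia, Jog and Loh \cite{Pensia} proved sharp logarithmic bounds on the mutual information and $f$-divergence lost by quantization. The case $K=2$ of (i) is of this type. In higher dimensions, Barnes, Han and \"Ozg\"ur \cite{Barnes} bounded the trace of the quantized Fisher information from above. The function $F$ comes from the Gaussian distortion-rate formula, and random spherical codes are known to attain the Gaussian mean-square distortion for general sources in the limit of long blocks \cite{Sakrison,Lapidoth}. That again controls only a trace, whereas $\eff(\mathcal D)$ vanishes if a single direction is missed.

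To our knowledge, Theorem~\ref{thm} is the first sharp guarantee on the whole information matrix for arbitrary tests. Its main point is that a single partition with $O(K)$ domains already retains, in every direction and up to a constant, what a spherical code retains on average. We take domains that maximize a determinant, and we show that a neglected direction would let us exchange one domain for a spherical cap and increase the maximum. This combines the barrier idea of Batson, Spielman and Srivastava \cite{BSS} with exchange arguments from experimental design \cite{LauZhou}. The added difficulty is that our candidate domains overlap, so that choosing one changes the value of the others.

\section{Exchange Principle}

Throughout, $c$ and $C$ are positive absolute constants that may change between lines. We write $Q[\phi]=\int\phi\,dQ$, reserve $\E$ for auxiliary randomness, and put $\ip BU=\tr(BU)$. The symbol $\preceq$ denotes the semidefinite order. The function $F(m)$ is within constant factors of $\min\{1,d^{-1}\log(1+m)\}$. Since $1-e^{-ax}\le a(1-e^{-x})$ for $a\ge1$ and $x\ge0$,
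\begin{align}
F(m)\le F(m')\le\frac{\log(1+m')}{\log(1+m)}F(m)\qquad(m'\ge m>0). \label{eq:F}
\end{align}

Choose an $\mathcal I$-orthonormal basis $h^1,\dots,h^d$, and define the score $X\in\mathbb R^d$ by $X_i(r)=\sum_jh^i_jP_j(r)/Q(r)$. Then $X(r)$ is a convex combination, with coefficients $q_jP_j(r)/Q(r)$, of the vectors $(h^i_j/q_j)_{i\le d}$. These have squared lengths $V_j/q_j^2$. Hence
\begin{align}
Q[XX^T]=I,\qquad |X|^2\le M_0. \label{eq:iso}
\end{align}
Our constructions use nothing else about $X$, and we assume $M_0\ge K$.

A {\it weight} is a measurable function $f:\Omega\to[0,1]$, which we view as a fractional domain. It retains information $A(f)$ and uses up information $U(f)$, where
\begin{align}
A(f)=\frac{Q[fX]\,Q[fX]^T}{Q[f]},\qquad U(f)=Q[fXX^T],
\end{align}
and $A(f)=0$ if $Q[f]=0$. Both are homogeneous of degree one in $f$. In our basis, $\mathcal I_{\mathcal D}=\sum_{D\in\mathcal D}A(\mathbb I_D)$, where $\mathbb I_D$ is the indicator of $D$.

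A {\it packing} is a list of weights $f_1,\dots,f_n$ with $f_0:=1-\sum_{k\ge1}f_k\ge0$. The Dvoretzky--Wald--Wolfowitz theorem \cite{DWW} states that, for finitely many atomless measures $P_j$, there is then a partition $D_0,\dots,D_n$ with $P_j(D_k)=\int f_k\,dP_j$ for all $j,k$. So a packing of $n$ weights gives a partition into $n+1$ domains with
\begin{align}
\mathcal I_{\mathcal D}\succeq\sum_{k=1}^nA(f_k). \label{eq:purify}
\end{align}

We first show that a useful domain can be cut from whatever part of $\Omega$ remains unassigned. We need a standard fact about a uniform unit vector $\omega\in\mathbb R^d$, $d\ge2$. The angle of $(\omega_1,\omega_2)$ is uniform and independent of its length, and
\begin{align}
\Pr(\omega_1^2+\omega_2^2\ge z)=(1-z)^{(d-2)/2},\qquad 0\le z<1. \label{eq:sphere}
\end{align}

\begin{lemma}\label{lem:cap}
Let $0<\eta\le1/10$ and $m\ge1$. Put $\delta=\eta^2/8$ and $\gamma=(1-\eta)^4F(m)$. There is a number $p\ge c_\eta/(m\log M_0)$, with $c_\eta>0$ depending only on $\eta$, that has the following property. For every weight $f$, with $R=U(f)$, there is a random weight $g\le f$ such that
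\begin{align}
p(R-\delta I)\preceq\E\,U(g)\preceq pR,\qquad \E A(g)\succeq\gamma p(R-3\delta I).
\end{align}
\end{lemma}

{\bf Proof:} Let $f'=f\,\mathbb I_{\{|X|^2\ge\delta\}}$ and $R'=U(f')$, so that $R-\delta I\preceq R'\preceq R$. Put $H=R+\delta I$ and $Y=H^{-1/2}X$. Where $f'>0$ we have $\delta/2\le|Y|^2\le M_0/\delta$. Cover this range by $J$ disjoint shells $\{r_s\le|Y|<r_s/(1-\eta)\}$, with
\[
J=1+\lfloor(2\eta)^{-1}\log(2M_0/\delta^2)\rfloor .
\]
Draw a shell $s$ and a unit vector $\omega$ uniformly and independently. Let $\rho=(1-\eta)F(m)^{1/2}$, and let $g$ be $f'$ restricted to the points of shell $s$ with $\omega\cdot Y\ge\rho|Y|$.

Every point with $f'>0$ is selected with the same probability $p=\Pr(\omega_1\ge\rho)/J$. Hence $\E\,U(g)=pR'$. Equation~\eqref{eq:sphere} with $z=F(m)$, together with $\cos\eta\ge1-\eta$, gives $\Pr(\omega_1\ge\rho)\ge\eta/[\pi(1+m)]$. This also holds for $d=1$, where the probability is $1/2$. The bound on $p$ follows.

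Let $\kappa=(1-\eta)\rho$, so that $\kappa^2=\gamma$, and put $v=\kappa r_s\omega$. Completing a square shows that
\begin{align}
H^{-1/2}A(g)H^{-1/2}\succeq Q[g\,(Yv^T+vY^T-vv^T)]. \label{eq:square}
\end{align}
Fix a point, write $\hat Y=Y/|Y|$, and condition on its being selected. By symmetry, the conditional mean of $\omega$ is $\bar t\,\hat Y$ with $\bar t\ge\rho$. The conditional mean of $\omega\omega^T$ is $\alpha\hat Y\hat Y^T+(1-\alpha)I/d$, where $\alpha$ does not depend on the point. We have $0\le\alpha\le1$, because the conditioning can only increase the mean of $(\omega\cdot\hat Y)^2$.

Since $(1-\eta)|Y|\le r_s\le|Y|$, the conditional mean of $Yv^T+vY^T-vv^T$ is at least
\[
\kappa^2\left[2YY^T-\alpha YY^T-(1-\alpha)|Y|^2I/d\right].
\]
Integrate against $pf'\,dQ$ and use $Q[f'YY^T]\preceq I$ in the last two terms. Equation~\eqref{eq:square} then gives $\E A(g)\succeq\gamma p(2R'-H)\succeq\gamma p(R-3\delta I)$. \qed

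\medskip

Lemma~\ref{lem:cap} concerns only an average. To obtain a short list of domains that works in every direction, we use an elementary inequality. If $G,H\succeq0$ and $\tr H<1$, then
\begin{align}
\det(I+G-H)\ge(1+\tr G)(1-\tr H). \label{eq:det}
\end{align}
Indeed, $\det(I-H)\ge1-\tr H$, while $\det[I+(I-H)^{-1}G]\ge1+\tr[(I-H)^{-1}G]\ge1+\tr G$.

\begin{lemma}\label{lem:exchange}
For $0<\eta\le1/10$ there is a constant $C_\eta\ge1$ with the following property. If $m\ge1$ and $n\ge C_\eta(d+m\log M_0)$, then some packing of $n$ weights satisfies
\[
\sum_{k=1}^nA(f_k)\succeq(1-7\eta)F(m)\,I .
\]
\end{lemma}

{\bf Proof:} Take $\delta,\gamma,p$ from Lemma~\ref{lem:cap}, and put $T=d/\delta=8d/\eta^2$. Let $a(f)=A(f)/[(1-\eta)\gamma]$. For a packing, write $\bar A=\sum_{k\ge1}a(f_k)$, $\bar U=\sum_{k\ge1}U(f_k)$ and $R=I-\bar U=U(f_0)$. We maximize
\begin{align}
\Phi=-Tu+\log\det(uI+\bar A-\bar U)+\log\det(uI-R) \label{eq:Phi}
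\end{align}
over packings and numbers $u$ for which both matrices are positive definite. The first determinant penalizes information that is used up without being retained. The second penalizes information left unused.

The maximum is attained. Packings form a weak-$*$ compact set, and $A$ and $U$ are weak-$*$ continuous; near $Q[f]=0$ this follows from $\tr A(f)\le M_0Q[f]$. Also $u>0$, and $\Phi\to-\infty$ if $u\to\infty$ or either matrix becomes singular.

Positivity of the two matrices gives $\bar A\succeq(1-2u)I$. Since $(1-2\eta)(1-\eta)^5\ge1-7\eta$, it suffices to show that $u\le\eta$ at the maximum. Suppose that $u>\eta$.

Let $B_1$ and $B_2$ be the inverses of the two matrices in Eq.~\eqref{eq:Phi}, and let $t_i=\tr B_i$. Stationarity in $u$ gives $t_1+t_2=T$. By definition,
\begin{align}
\ip{B_1}{\bar A-\bar U}=d-ut_1,\qquad \ip{B_2}R=ut_2-d. \label{eq:traces}
\end{align}
Multiplying $f_1,\dots,f_n$ by $1-\theta$ cannot increase $\Phi$. Differentiating at $\theta=0$ gives $\ip{B_1}{\bar A-\bar U}+\ip{B_2}{\bar U}\ge0$, which by Eq.~\eqref{eq:traces} is $t_2\ge uT-2d$. Therefore
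\begin{align}
\ip{B_2}R\ge\eta(\eta T-2d)-d\ge5d. \label{eq:unused}
\end{align}

We next find a weight that is cheap to remove. By Eq.~\eqref{eq:traces} and $\bar U\preceq I$, we have $\ip{B_1}{\bar A}+\ip{B_2}{\bar U}\le d+T\le2T$. Hence some $k\ge1$ satisfies
\[
b:=\ip{B_1}{a(f_k)}+\ip{B_2}{U(f_k)}\le2T/n .
\]

To find its replacement, apply Lemma~\ref{lem:cap} to $f_0$ and define
\[
x=\ip{B_1}{a(g)}+\ip{B_2}{U(g)},\qquad y=\ip{B_1}{U(g)}.
\]
The terms containing $\ip{B_1}R$ cancel in the bound on $\E[(1-\eta)x-y]$. Equation~\eqref{eq:unused} leaves
\[
\E[(1-\eta)x-y]\ge p\,[-3\delta t_1+(1-\eta)(5d-\delta t_2)]\ge p(4d-3\delta T)=pd .
\]
Fix a realization of $g$ with $(1-\eta)x-y\ge pd$. In particular, $x>y\ge0$.

Let $\theta=\min\{1,\eta/(2x)\}$ and replace $f_k$ by $\theta g$, keeping $u$ fixed. The result is a packing because $g\le f_0$. The two matrices in Eq.~\eqref{eq:Phi} change by
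\[
\theta a(g)-\theta U(g)-a(f_k)+U(f_k)\qquad\text{and}\qquad\theta U(g)-U(f_k).
\]
Choose $C_\eta$ so large that $4T/n<\min\{pd,\eta^2/4\}$. This amounts to $n>32/(\eta^2p)$ and $n>128d/\eta^4$, and it ensures that $\theta y+b<1$. Discard the favorable term $+U(f_k)$, conjugate by $\operatorname{diag}(B_1,B_2)^{1/2}$, and apply Eq.~\eqref{eq:det}. Both matrices stay positive definite, and $e^\Phi$ is multiplied by at least
\[
(1+\theta x)(1-\theta y-b)\ge1+\theta(x-y-\eta x/2)-2b\ge1+\theta(pd+\eta x/2)-2b .
\]
Either $\theta=1$ or $\theta x=\eta/2$, so the right side is at least $1+\min\{pd,\eta^2/4\}-4T/n>1$. This contradicts maximality. \qed

\medskip

When fewer domains are available, we discard some weights. The next bound is due, up to the constant, to Avron and Boutsidis \cite{Avron}. The same exchange gives a short proof.

\begin{lemma}\label{lem:subset}
If $v_1,\dots,v_n\in\mathbb R^d$ satisfy $\sum_iv_iv_i^T\succeq I$ and $d<k\le n$, then some set $S$ of $k$ indices satisfies $\sum_{i\in S}v_iv_i^T\succeq\frac{(k-d)^2}{4nk}I$.
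\end{lemma}

{\bf Proof:} Put $T=2nk/(k-d)$. Maximize $T\ell+\log\det(\sum_{i\in S}v_iv_i^T-\ell I)$ over $S$ and $\ell\in\mathbb R$, with the matrix positive definite. Let $B$ be its inverse and $b_i=v_i^TBv_i$. Then $\tr B=T$, so that $\sum_{i\le n}b_i\ge T$ and $\sum_{i\in S}b_i=d+T\ell$.

Suppose that $T\ell<(k-d)/2$. Then $\sum_{i\in S}b_i<k$, and some $i\in S$ has $1-b_i>(k-d)/(2k)$. For $j\notin S$, maximality and Eq.~\eqref{eq:det} give $(1+b_j)(1-b_i)\le1$, so $b_j<2k/(k-d)$. Summing yields $\sum_{i\le n}b_i<T$, a contradiction. Hence $\ell\ge(k-d)/(2T)$, as claimed. \qed

\section{Optimal Counting Estimates}

Lemma~\ref{lem:subset} gives nothing when $L=K$, since then there is no spare domain. For this case we use weights that are affine in $X$ on each of a few shells. Weights on the same shell can be rotated into one another. As a result, a maximal-volume argument in the spirit of Ref.~\cite{GTZ} loses only a power of the number of shells.

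\begin{lemma}\label{lem:square}
Some packing of $d$ weights satisfies $\sum_kA(f_k)\succeq\dfrac{c}{K\log^3M_0}I$.
\end{lemma}

{\bf Proof:} Let $\Omega_0=\{|X|\le1\}$ and $\Omega_s=\{2^{s-1}<|X|\le2^s\}$. Keep the $J\le2+\log_4M_0$ shells with $p_s=Q(\Omega_s)>0$. For a number $\Lambda\ge2$ chosen below, define
\[
\mu_s=\frac{Q[\mathbb I_{\Omega_s}X]}{\sqrt{p_s}},\qquad G_s=\frac{U(\mathbb I_{\Omega_s})}{\Lambda2^s\sqrt{p_s}},\qquad\beta=\Lambda\sqrt{5dJ}.
\]
We have $\sum_sU(\mathbb I_{\Omega_s})=I$ and $\sum_s4^sp_s\le1+4d\le5d$. The triangle and Cauchy--Schwarz inequalities give
\begin{align}
|\nu|\le\beta\max_s|G_s\nu|\qquad(\nu\in\mathbb R^d). \label{eq:cover}
\end{align}

{\it Choice of a matrix.} A {\it configuration} is a matrix to which each shell contributes $n_s\ge0$ columns. If $n_s\ge1$, these consist of a leading column $\mu_s+G_sw_s$ with $|w_s|\le1$, followed by the columns of $G_sW_s$. Here $W_s$ is a $d\times(n_s-1)$ matrix with orthonormal columns.

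Suppose that $\nu$ is orthogonal to all columns of a configuration and $G_s\nu\ne0$. Then we can append a column $z$ with $|\nu\cdot z|\ge|G_s\nu|$. To see this, put $w=G_s\nu/|G_s\nu|$. If $n_s=0$, take one of $\mu_s\pm G_sw$. Otherwise take $G_sw$, which is allowed because $W_s^TG_s\nu=0$.

By Eq.~\eqref{eq:cover}, repeating this step produces an invertible configuration with $d$ columns. Among configurations with $d$ columns, let $Z$ maximize $\Delta=|\det Z|$. For a matrix $Z'$ with $d-1$ columns, define its cofactor vector $\nu$ by $\det[Z',z]=\nu\cdot z$. If $Z'$ is a configuration, the appending step and maximality give $|G_s\nu|\le\Delta$ for every $s$. Hence $|\nu|\le\beta\Delta$.

Each row of $Z^{-1}$ is $\pm1/\Delta$ times the cofactor vector of $Z$ with the corresponding column deleted. Deleting a non-leading column leaves a configuration, so its row has length at most $\beta$. Replacing $W_s$ by $W_sO$, with $O$ orthogonal, gives another maximizer. Therefore the whole block of rows belonging to the non-leading columns of shell $s$ has operator norm at most $\beta$.

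The row of a leading column also has length at most $\beta$. This is immediate if $n_s=1$. Otherwise, delete a non-leading column $G_sw$ and change the leading column to $\mu_s\pm G_sw$. Both choices are configurations. Half the difference of their cofactor vectors is, up to sign, the cofactor vector of $Z$ without its leading column. Summing over the at most $2J$ blocks of rows gives
\begin{align}
\|Z^{-1}\|^2\le2J\beta^2=10\,dJ^2\Lambda^2. \label{eq:inverse}
\end{align}

{\it Choice of weights.} On a shell with $n_s\ge1$, define
\[
\psi=\left(1+\frac{w_s\cdot X}{\Lambda2^s},\ \frac{W_s^TX}{\Lambda2^s}\right)\in\mathbb R^{n_s}.
\]
The corresponding block of $Z$ is $Q[\mathbb I_{\Omega_s}X\psi^T]/\sqrt{p_s}$. Also $1/2\le\psi_1\le3/2$ and $|\psi|^2\le3$.

Let $O_s$ be uniformly distributed among orthogonal matrices with first column $(1,\dots,1)^T/\sqrt{n_s}$, and put $\phi=\sqrt{n_s}\,O_s\psi$. Call a point {\it bad} if $|\phi_k-\psi_1|>1/2$ for some $k$. This cannot happen if $n_s=1$. Otherwise, $(\phi_k-\psi_1)_k$ is uniform on a sphere of radius at most $\sqrt{n_s}/\Lambda$ in a subspace of dimension $n_s-1$. The standard bound $\Pr(|\omega_1|>t)\le2e^{-nt^2/2}$ for a uniform unit vector in $\mathbb R^n$ shows that each point is bad with probability at most $2de^{-\Lambda^2/16}$. We may therefore fix the $O_s$ so that the bad set $\mathcal B$ satisfies $Q[\mathbb I_{\mathcal B}|X|^2]\le2d^2e^{-\Lambda^2/16}$.

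Off $\mathcal B$ we have $0\le\phi_k\le2$. So the $d$ functions $f_{sk}=\mathbb I_{\Omega_s\setminus\mathcal B}\,\phi_k/(2n_s)$ form a packing, with $Q[f_{sk}]\le p_s/n_s$. Let $\tilde Z$ have blocks $Q[\mathbb I_{\Omega_s\setminus\mathcal B}X\psi^T]/\sqrt{p_s}$. Orthogonality of $O_s$ and the Cauchy--Schwarz inequality give, respectively,
\[
\sum_{s,k}A(f_{sk})\succeq\tfrac14\tilde Z\tilde Z^T,\qquad\|Z-\tilde Z\|^2\le3Q[\mathbb I_{\mathcal B}|X|^2]\le6d^2e^{-\Lambda^2/16}.
\]
Take $\Lambda^2=C\log(2dJ)$, with $C$ so large that the last quantity is at most $1/(40dJ^2\Lambda^2)$. By Eq.~\eqref{eq:inverse}, $\sum A(f_{sk})\succeq I/(160dJ^2\Lambda^2)$. Both $J$ and $\Lambda^2$ are at most $C\log M_0$. \qed

\medskip

It remains to show that these guarantees cannot be improved. The unfavorable test spreads its information evenly over all directions and over many scales.

\begin{lemma}\label{lem:hard}
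For $M_0\ge K^4$ there is an $M_0$-resolvable problem in which every partition into at most $L$ domains satisfies $d^{-1}\tr(\mathcal I^{-1}\mathcal I_{\mathcal D})\le CF(\bar m)$. As $\bar m\to\infty$, the constant $C$ can be replaced by $1+o(1)$, uniformly in $K$.
\end{lemma}

{\bf Proof:} Let $n=1+\lfloor\log_4(M_0/d^3)\rfloor$, so that $n\ge(\log M_0)/6$. Let $Y=2^{-s}\omega$, where $\omega$ is a uniform unit vector in $\mathbb R^d$ and $s\in\{0,\dots,n-1\}$ is independent with probabilities proportional to $4^s$. Let $Q$ be the joint law of $Y$ and an independent uniform variable, which removes atoms. For unit vectors $a_1,\dots,a_K$ forming a regular simplex, set
\[
P_j=(1+a_j\cdot Y)\,Q,\qquad q_j=1/K .
\]
Then $\mathcal I(h)=Kd^{-2}Q[|Y|^2]\,|h|^2$. It follows that $V_j/q_j^2=d^3/Q[|Y|^2]\le d^34^{n-1}\le M_0$. The score $X$ is a rotated multiple of $Y$.

Let $y_1,\dots,y_L$ be the means of $Y$ on the domains. Every scale $s$ contributes equally to $Q[|Y|^2]$, so
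\[
\frac{\tr(\mathcal I^{-1}\mathcal I_{\mathcal D})}d\le\frac{Q[\max_k(2Y\cdot y_k-|y_k|^2)]}{Q[|Y|^2]}=\frac1n\sum_s\E\max_k(2\lambda_{ks}t_k-\lambda_{ks}^2).
\]
Here $\lambda_{ks}=2^s|y_k|$, and $t_k$ is the component of $\omega$ along $y_k$.

For $z\ge0$, the maximum is at most $z+\sum_k(2\lambda_{ks}t_k-\lambda_{ks}^2-z)_+$. A summand is positive only if $t_k>\sqrt z$ and $\lambda_{ks}<2t_k$, and it is then at most $2\lambda_{ks}t_k$. Its sum over $s$ is therefore at most $8t_k^2\,\mathbb I_{\{t_k>\sqrt z\}}$. Using $L/n\le6\bar m$ and symmetry, we obtain
\begin{align}
d^{-1}\tr(\mathcal I^{-1}\mathcal I_{\mathcal D})\le z+24\,\bar m\,\E\big[\omega_1^2\,\mathbb I_{\{\omega_1^2>z\}}\big]. \label{eq:tail}
\end{align}

If $\bar m\le1$, take $z=0$ to get $24\bar m/d\le CF(\bar m)$. If $\bar m\ge1$ and $d\le2$, then $F(\bar m)\ge1/2$ and the trivial bound $1$ suffices.

Otherwise, fix $0<\eta\le1$ and choose $z$ with $(1-z)^{(d-2)/2}=\eta/(1+\bar m)$. Integrating the tail bound from Eq.~\eqref{eq:sphere} shows that the expectation in Eq.~\eqref{eq:tail} is at most $(z+2/d)\eta/(1+\bar m)$. The right side of Eq.~\eqref{eq:tail} is thus at most $z+24\eta(z+2/d)$. Here $1/d\le CF(\bar m)$ and, as in Eq.~\eqref{eq:F},
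\[
z\le\frac d{d-2}\,\frac{\log[(1+\bar m)/\eta]}{\log(1+\bar m)}\,F(\bar m).
\]
Taking $\eta=1$ proves the first claim. For the second, pass to a subsequence on which $d$ is bounded or tends to infinity. If $d$ is bounded, then $F(\bar m)\to1$ and the trivial bound applies. If $d\to\infty$, the upper limit of the ratio to $F(\bar m)$ is at most $1+C\eta$, and $\eta$ is arbitrary. \qed

\medskip

{\bf Proof of Theorem~\ref{thm}:} The smallest eigenvalue and the geometric mean of the eigenvalues are at most their average. So Lemma~\ref{lem:hard} gives all the upper bounds. For the lower bounds, Eq.~\eqref{eq:purify} shows that it suffices to find packings of $L-1$ weights.

For (ii), fix $\eta$ and take $m=\bar m/(4C_\eta)$. Eventually $m\ge1$ and $C_\eta(d+m\log M_0)\le L-1$. Lemma~\ref{lem:exchange} gives $\mathcal E\ge(1-7\eta)F(m)$, and $F(m)/F(\bar m)\to1$ by Eq.~\eqref{eq:F}. Now let $\eta\to0$.

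For (i), apply Lemma~\ref{lem:exchange} with $\eta=1/10$ and $m=\max\{1,\bar m\}$. We get $n$ weights with $L\le n\le C(L+\log M_0)$ and $\sum_kA(f_k)\succeq cF(m)I$. Moreover,
\begin{align}
(L/n)F(m)\ge c\min\{1,\bar m\}F(m)\ge cF(\bar m). \label{eq:last}
\end{align}
Each $A(f_k)$ has rank at most one. If $L>K$, Lemma~\ref{lem:subset} with $k=L-1$ retains at least a fraction $(1-K/L)^2L/(4n)$ of this bound, and Eq.~\eqref{eq:last} gives (i).

The first claim of (iii) is Lemma~\ref{lem:square}. For the second, take the $n$ weights just constructed, with $L=K$. By the Cauchy--Binet formula, some $d$ of them retain a fraction $\binom nd^{-1}\ge[d/(en)]^d$ of the determinant. Equation~\eqref{eq:last} completes the proof. \qed

\medskip

{\bf Remark:} Lemmas~\ref{lem:cap}--\ref{lem:square} use only Eq.~\eqref{eq:iso}. The lower bounds therefore hold for quantizing an observation from any regular atomless model with $d$ parameters and bounded score. An unbounded score can be truncated at any level beyond which it carries at most a fraction $\eta\le1/2$ of the information matrix, at the cost of a factor $1-\eta$.

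\section{Validation and Discussion}

\subsection{Example: Two Classes and One Domain Boundary}

For $K=L=2$ the optimal partition is that of Ref.~\cite{PK}, and Theorem~\ref{thm}(iii) says that $\mathcal E$ is of order $1/\log M_0$. The bathtub principle confirms this and gives the exact value. For $M_0\ge1$, the number $\mathcal E(2,2,M_0)$ is the unique root $\epsilon\in(0,1]$ of
\begin{align}
\epsilon\left[1+\tfrac12\log(M_0/\epsilon)\right]=1. \label{eq:exact}
\end{align}

To prove this, let $G(u)$ be the maximum of $Q[\mathbb I_DX]$ over sets with $Q(D)=u$. By the bathtub principle, $G'$ is the decreasing rearrangement of $X$. Thus $G$ is concave, vanishes at $0$ and $1$, and has $\int_0^1G'^2=1$. The best efficiency is $\epsilon=\sup_uG(u)^2/[u(1-u)]$, so
\[
G(u)\le H(u):=\min\left\{\sqrt{\epsilon u(1-u)},\ \sqrt{M_0}\,u,\ \sqrt{M_0}\,(1-u)\right\}.
\]
Since $-G''$ is a nonnegative measure, integration by parts gives
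\[
1=\int G'^2\le\int G'H'\le\left(\int H'^2\right)^{1/2}.
\]
The pieces of $H$ meet at $u_0=\epsilon/(M_0+\epsilon)$ and $1-u_0$, and direct integration shows that $\int H'^2$ equals the left side of Eq.~\eqref{eq:exact}. That expression increases with $\epsilon$, so $\epsilon$ is at least the root. Equality is attained by forming $H$ with the root and taking $q=1/2$, with class densities $1\pm H'(r)/\sqrt{M_0}$ on $(0,1)$.

For instance, the minimum of Eq.~\eqref{eq:pk} can exceed the Cram\'er--Rao bound by a factor of about $4.0$ when $M_0=100$, and about $6.5$ when $M_0=10^4$, but by no more.

\subsection{Limitations and Open Directions}

For $L=K$ we have found the order of the determinant efficiency, but our bounds on the worst direction differ by logarithmic factors. We do not know whether the factor $(1-K/L)^2$ can be removed from Theorem~\ref{thm}(i). The matching upper bounds also assume $M_0\ge K^4$. Tests close to perfect can do much better than the worst case.

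As in Ref.~\cite{PK}, the domains depend on $q$, although a rough value is enough. If each $q_j$ is changed by a factor between $1/\kappa$ and $\kappa$, then so are $\mathcal I$ and $\mathcal I_{\mathcal D}$. The efficiency of a fixed partition therefore changes by a factor of at most $\kappa^2$.

Finally, we have treated the class distributions as known, and our proofs establish existence without producing domains of simple shape. Learning domains with these guarantees from finite training data is a separate problem.

\end{document}
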